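# A Quasi-Newton Algorithm That Exploits Downlink Noise in Corruption-Tolerant Distributed Gradient Descent

Claude

*Autonomous unpublished manuscript*

**Abstract.** Channel noise is usually treated as a cost in distributed learning. However, independent downlink noises also make the workers probe different points after a single broadcast. We ask how many communication rounds this can save when the server sees only a corrupted mean of the partial gradients. For convex Lipschitz losses and noise level $\sigma$, we design an algorithm whose suboptimality gap on the noise-smoothed loss after $T$ rounds is $\tilde O(\sigma^{-3}T^{-5}+\sigma^{-1}T^{-5/2})$, plus sampling and corruption terms. Accelerated randomized smoothing gives $O(\sigma^{-1}T^{-2})$. With many workers and in high dimension, we prove that the better of our algorithm and projected gradient descent is minimax optimal up to logarithmic factors. For the original loss in dimension $p\in[\epsilon^{-8/7},\epsilon^{-4}]$, a suitable noise level yields accuracy $\epsilon$ in $\tilde O(p^{3/10}\epsilon^{-4/5})$ rounds, improving on $O(p^{1/4}\epsilon^{-1})$. In the many-worker limit with an inverse-polynomial corruption budget, no deterministic server can improve these exponents at any noise level.

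**Index Terms:** Distributed gradient descent, Noisy channels, Adversarial corruptions, Quasi-Newton methods, Minimax rates

## I. Introduction

In distributed gradient descent, a parameter server repeatedly broadcasts a model to $m$ workers and averages the partial gradients that they return. The number of such rounds is often the main cost of training. Wang and Tan [1] studied this scheme with noise on both links and an adversary who has a total corruption budget $C(T)$. Their algorithm RDGD has suboptimality gap $O\big(\frac1{\sqrt T}+\frac{C(T)}{m\sqrt T}\big)$, plus a floor proportional to the noise level.

Two features of this model pull in opposite directions. The downlink noises are independent across workers, so one broadcast probes the loss at $m$ different points. On the other hand, the server does not observe these points. It also cannot trust individual replies, since the budget constrains only the *sum* of the corruptions in each round.

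In this paper, we ask *how much faster a server can converge because its downlink is noisy*. The mean reply estimates the gradient of the Gaussian smoothing of the loss. The usual way to exploit this is to run an accelerated gradient method [2], [3], which gives the rate $T^{-2}$. We show that the optimal rate instead passes through three phases: $T^{-1/2}$, then $T^{-5}$, and finally $T^{-5/2}$.

### A. Main Contributions

Let the losses be convex and $K$-Lipschitz, let the parameter set have diameter $R$, and let $\sigma$ be the downlink noise level.

1. We show that the Bregman divergence of the smoothed loss controls the change of its Hessian in Frobenius norm, with no dependence on the dimension (Lemma 1).

2. We design an algorithm, RDQN, that learns this Hessian from the corrupted mean gradients. Up to a sampling term that vanishes as $m$ grows, its gap on the smoothed loss is
$$\tilde O\Big(\frac{KR^4}{\sigma^3T^5}+\frac{KR^2}{\sigma T^{5/2}}+\frac{R\,C(T)}{m\sqrt T}\Big)$$
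(Theorem 1). The corruption term matches that of RDGD up to a logarithm, and the losses need not be smooth.

3. We prove a matching lower bound in the many-worker regime, whenever this rate improves on that of gradient descent (Theorem 2). It covers randomized servers in polynomial dimension and deterministic servers in dimension nearly linear in $T$.

4. We optimize over the noise level. For the original loss, the round complexity of deterministic servers in the many-worker limit is $\tilde\Theta(p^{3/10}\epsilon^{-4/5})$ when $\epsilon^{-8/7}\le p\le\epsilon^{-4}$ (Theorem 3).

### B. Related Works

Analyses of learning over noisy channels, such as [1], [5], bound the harm done by the noise. Sangsiri and Tao [7] study the accuracy attainable under bounded adversarial gradient perturbations. Philippenko and Dieuleveut [6] note that independently perturbed broadcasts resemble randomized smoothing, and they leave open how to quantify this effect for their compression scheme.

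The closest results are those of Duchi, Bartlett and Wainwright [2] and their distributed version [3]. They need $O(p^{1/4}/\epsilon)$ rounds, which to our knowledge is the best previous smoothing-based guarantee that uses one averaged gradient per round. Richer protocols can be faster. The parallel methods of [8], [9] have depth $\tilde O(p^{1/3}\epsilon^{-2/3})$, but they use the individual gradients together with the points at which these were evaluated. The primal-dual method of [3] has workers that keep state and solve local subproblems. Neither resource is available in our model.

The exponent $5$ is the optimal one for methods that query derivatives up to third order [10], [11]. We attain it with noisy gradients alone. Among gradient-based methods, Jiang and Mokhtari [12] obtain the dimension-dependent rate $\tilde O(\sqrt p\,T^{-5/2})$ for functions with a Lipschitz Hessian; see also [13]. Gains from a decaying Hessian spectrum are studied in [14].

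We borrow several ideas. Learning a Hessian online from rejected steps comes from [12], accelerated proximal extragradient steps from [15], and regularization proportional to the gradient norm appears in [16]. Convexity inequalities at several time lags are used in [17], and dyadic features for tracking a moving target in [18]. The splitting of a Gaussian into two halves in Lemma 1 follows the proof of Hessian stability on small balls in [9]. Our hard instance builds on the maximum construction of [19], the chain construction of [20], and the flat regions and random rotations of [21].

### C. Outline

Section II states the model and the curvature lemma. Section III presents and analyzes RDQN. Section IV gives the lower bound, and Section V determines the best noise level. Section VI concludes. Proofs are in the appendices.

## II. Problem Setting

In this section, we recall the model of [1] and describe the function whose gradient the server observes. Throughout, $\|\cdot\|$ is the Euclidean norm of a vector and the *Frobenius* norm of a matrix. The symbols $O$ and $\Omega$ hide universal constants, and a tilde also hides logarithmic factors.

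### A. Distributed Gradient Descent over Noisy Channels

Worker $i\in[m]$ holds a convex $K$-Lipschitz loss $L_i:\mathbb R^p\to\mathbb R$. We minimize $L=\frac1m\sum_iL_i$ over a compact convex set $\Theta$ of diameter at most $R$. In round $t\in[T]$, the server broadcasts $\theta_t\in\Theta$ and observes
$$\tilde g_t=\frac1m\sum_{i=1}^m\Big(\nabla L_i\big(\theta_t+v_t^{(i)}\big)+\varepsilon_{i,t}+w_t^{(i)}\Big).\tag{1}$$
The noises $v_t^{(i)}\sim\mathcal N(0,\sigma^2I)$ and $w_t^{(i)}\sim\mathcal N(0,\tau^2I)$ are independent, so the gradients exist almost surely. We assume $0<\sigma\le R$ unless stated otherwise, and we allow any $\tau\ge0$; in [1], $\tau=\sigma$. As in RDGD, the server uses only the mean (1). After $T$ rounds it outputs $\hat\theta\in\Theta$.

### B. Corrupted Gradients

The corruptions satisfy
$$\sum_{t=1}^T\Big\|\sum_{i=1}^m\varepsilon_{i,t}\Big\|^2\le C(T)^2.$$
The adversary may use everything up to and including the current round, but not future noises. This includes the deterministic corruptions of [1]. The server knows the parameters of the model. We write
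$$c:=\frac{C(T)}m,\qquad \nu:=\frac{K+\tau\sqrt p}{\sqrt m}.$$

### C. Preliminaries

**Definition 1 (Smoothed loss).** For a Lipschitz function $f$, let $f_s(x)=\mathbb E f(x+sZ)$ with $Z\sim\mathcal N(0,I)$. We write $F=L_\sigma$, and we let $x^*$ minimize $F$ over $\Theta$, with value $F^*$.

The function $F$ is convex, $K$-Lipschitz and infinitely differentiable. By Jensen's inequality and the Lipschitz property,
$$L\le F\le L+K\sigma\sqrt p.\tag{2}$$
Moreover, (1) can be written as
$$\tilde g_t=\nabla F(\theta_t)+\xi_t+e_t,\qquad \sum_{t=1}^T\|e_t\|^2\le c^2,$$
where, given the past, $\xi_t$ has mean zero and second moment at most $\nu^2$. The *many-worker limit* is this model with $\xi_t=0$.

**Definition 2 (Bregman divergence).** $D_F(x,y):=F(x)-F(y)-\langle\nabla F(y),x-y\rangle$.

The following lemma is the source of the acceleration. Its proof is in Appendix A.

**Lemma 1.** *Let $A=K/\sigma$ and $B=6K/\sigma^3$. For all $x,y\in\mathbb R^p$,*
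$$\|\nabla^2F(x)\|\le A,\qquad\|\nabla^2F(x)-\nabla^2F(y)\|^2\le B\,D_F(x,y).$$
*If $L$ is $M$-smooth, the second inequality also holds with $B=2M/\sigma^2$.*

## III. Acceleration by Downlink Noise

In this section, we present the Robust Distributed Quasi-Newton (RDQN) algorithm and bound its suboptimality gap.

### A. The RDQN Algorithm

Learning a matrix of Frobenius norm $a$ to accuracy $\lambda$, in the directions that the algorithm uses, costs about $a^2/\lambda^2$ rounds. By Lemma 1, the cost of following the Hessian can therefore be charged to Bregman divergences between iterates. Divergences between consecutive iterates are not enough, because small changes of the Hessian can accumulate. We thus couple each iterate to its predecessors at *all dyadic lags*, and we store the Hessian estimate on the same dyadic structure.

Let $N=2^J\ge64$ and $\ell=J+1$. For $k\in[N]$, define
$$\mathcal P(k)=\{k-2^j:\ j\ge0,\ 2^j\text{ divides }k\},\qquad k^-=\min\mathcal P(k).$$
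Thus $k^-$ is $k$ with its lowest nonzero bit erased. Let $\mathcal A(k)$ consist of the positive terms of the sequence $k,k^-,(k^-)^-,\dots$. Then $|\mathcal A(k)|\le\ell$ and $\sum_k|\mathcal P(k)|\le2N$.

An *epoch* starts from a point with gap at most $E$ and uses the parameters
$$\gamma=\frac{8\ell}N,\qquad\lambda=\frac{EN^2}{64\ell R^2},\qquad\rho^2=\frac{32\ell^2R^2}{N^3}.$$
These satisfy
$$\gamma\le1,\qquad\gamma^2\lambda R^2=2N\lambda\rho^2=\ell E,\qquad\lambda\rho=\frac ER\sqrt{\frac N{128}}.\tag{3}$$
Below, Query$(x)$ broadcasts $x$ and returns (1). It costs one round.

---

**Algorithm 1: Epoch$(x_0,E)$**

1. Set $z_0=x_0$ and $U_1=\dots=U_N=0\in\mathbb R^{p\times p}$. For $k=1,\dots,N$, perform Lines 2–4.
2. Set $y_k=\big(\sum_{i\in\mathcal P(k)}x_i+\gamma z_{k-1}\big)/(|\mathcal P(k)|+\gamma)$ and $(x_k,n_k)=\text{Prox}(k,y_k)$.
3. Set $\hat g_k=\text{Query}(x_k)+n_k$.
4. Let $z_k$ be the projection of $z_{k-1}-\hat g_k/(2\gamma\lambda)$ onto $\Theta$.
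5. **Output** $\frac1N\sum_{k=1}^Nx_k$.

---

**Algorithm 2: Prox$(k,y)$** (the matrices $U_i$ persist between calls)

1. Set $u=\omega=y$, $n=0$ and $g=\text{Query}(u)$.
2. Set $G=g+\lambda(u-y)+n$. If $\|G\|\le\lambda\rho$, **return** $(u,n)$. Otherwise set $\Lambda=\|G\|/\rho$.
3. Split $\sum_{i\in\mathcal A(k)}U_i=Q-Q_-$ into its positive and negative parts. Add $Q_-/|\mathcal A(k)|$ to each $U_i$ with $i\in\mathcal A(k)$, so that their sum becomes $Q\succeq0$.
4. Let $u'$ minimize over $x\in\Theta$ the function
$$\langle g,x\rangle+\tfrac12\langle Q(x-u),x-u\rangle+\tfrac\lambda2\|x-y\|^2+\tfrac\Lambda2\|x-\omega\|^2,$$
and let $n'$ be minus the gradient of this function at $u'$.
5. Set $g'=\text{Query}(u')$, $d=u'-u$ and $b=g'-g-Qd$.
6. If $\|b\|\le\|G\|/8$, *accept*: set $(u,\omega,g,n)\leftarrow(u',\,u'-b/\Lambda,\,g',\,n')$.
7. Otherwise *reject*: add $\frac\lambda{18\ell}W$ to each $U_i$ with $i\in\mathcal A(k)$, where $W=\frac{bd^\top+db^\top}{2\|b\|\|d\|}$ (and $W=0$ if $d=0$).
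8. Go to Line 2.

---

RDQN takes $N$ to be the largest power of two with $1050\,\ell^2N\le T$. If there is no such $N\ge64$, it outputs any point of $\Theta$. It sets $\delta=c+\big(1+\sqrt{2\ln(3T^4)}\big)\nu$ and
$$E_{\min}=2^{22}\frac{\ell^3BR^4}{N^5}+2^6\frac{\ell^{3/2}AR^2}{N^{5/2}}+2^{10}\frac{R\delta}{\sqrt N}.$$
Starting from any point of $\Theta$, it runs epochs with $E=KR,\ KR/2,\ KR/4,\dots$ as long as $E\ge E_{\min}$. Each epoch starts at the output of the previous one. RDQN returns the last such output (or the starting point), and it stops early if $T$ rounds have been used.

By (3) and $\sigma\le R$, the condition $E\ge E_{\min}$ implies
$$\ell A^2\le N\lambda^2,\qquad1600B\rho^2\le\lambda,\qquad64\delta\le\lambda\rho,\qquad K+\delta\le N^2\lambda\rho.\tag{4}$$

### B. Convergence Analysis

In Lemmas 2–4, we consider one epoch with $E\ge E_{\min}$ in which every reply is within $\delta$ of the gradient of $F$. Define
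$$\bar x_k=\arg\min_{x\in\Theta}\Big\{F(x)+\frac\lambda2\|x-y_k\|^2\Big\},\qquad H_k=\nabla^2F(\bar x_k),\qquad H_0=0.$$
The first two lemmas count the steps of Algorithm 2. They are proved in Appendix B.

**Lemma 2.** *The $k$-th call of Prox accepts at most $2\|y_k-\bar x_k\|^2/\rho^2+3\ell$ steps.*

**Lemma 3.** *The first $k$ calls of Prox together reject at most $324\,\ell\lambda^{-2}\sum_{i\le k}\|H_i-H_{i^-}\|^2$ steps.*

In particular, every call terminates. The dyadic coupling in Algorithm 1 bounds both counts, as we show in Appendix C.

**Lemma 4.** *Let $\zeta_k$ be the error of the reply in Line 3 of Algorithm 1. Suppose that $F(x_0)-F^*\le E$ and*
$$\sum_{k=1}^N\langle\zeta_k,x^*-z_{k-1}\rangle\le\delta R\sqrt N.\tag{5}$$
*Then*
$$\sum_{k=1}^N\Big(\gamma\big(F(x_k)-F^*\big)+\sum_{i\in\mathcal P(k)}D_F(x_i,x_k)+\frac\lambda2\|x_k-y_k\|^2\Big)\le4\ell E.\tag{6}$$
*The epoch uses at most $350\,\ell N$ rounds, and its output has gap at most $E/2$.*

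We can now state the convergence rate. The proof is in Appendix D.

**Theorem 1.** *For all $T\ge2$ and every admissible adversary, RDQN satisfies*
$$\mathbb E[F(\hat\theta)-F^*]=\tilde O\Big(\frac{KR^4}{\sigma^3T^5}+\frac{KR^2}{\sigma T^{5/2}}+\frac{R(K+\tau\sqrt p)}{\sqrt{mT}}+\frac{R\,C(T)}{m\sqrt T}\Big),$$
*where $\tilde O$ hides only powers of $\log T$. The same bound plus $K\sigma\sqrt p$ holds for $\mathbb E[L(\hat\theta)-\min_\Theta L]$.*

If $L$ is also $M$-smooth, as in [1], we may use $B=2M/\sigma^2$, and the first term becomes $MR^4/(\sigma^2T^5)$. For short horizons, projected gradient descent is preferable, with gap $O(R(K+\nu+c)/\sqrt T)$. The better of the two methods has gap $\tilde O\big(\mathcal R(T)+R(\nu+c)/\sqrt T\big)$, where
$$\mathcal R(T):=KR\cdot\min\Big\{\frac1{\sqrt T},\ \frac{(R/\sigma)^3}{T^5}+\frac{R/\sigma}{T^{5/2}}\Big\}.$$
This rate decays as $T^{-1/2}$ up to $T=(R/\sigma)^{2/3}$, as $T^{-5}$ up to $T=(R/\sigma)^{4/5}$, and as $T^{-5/2}$ afterwards.

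## IV. A Matching Lower Bound

In this section, we show that all three phases are unavoidable. Split $x\in\mathbb R^D$ into $r$ consecutive blocks $x^{(1)},\dots,x^{(r)}$ of length $n$. With $\phi(t)=\max\{|t|-2\sigma,0\}$, define
$$h(z)=\frac1{\sqrt n}\Big(\sum_{i=1}^{n-1}\phi(z_i-z_{i+1})-\beta z_1\Big),\qquad f(x)=\max_{j\in[r]}\big\{h(x^{(j)})-(j-1)\Gamma\big\}.\tag{7}$$
After smoothing, each block is a chain whose coordinates are revealed a few at a time. The offsets hide each block until the previous one is finished. Let $\Pi_s$ denote the projection onto the first $s$ coordinates. The next lemma is proved in Appendix E.

**Lemma 5.** *Let $q\ge2$ be even, let $D\ge4$ be a power of two, and let $\Gamma=5\sigma\sqrt q$. One can choose $n,r,\beta$, a unit vector $x^\circ$ and a number*
$$\Delta=\Omega\big(\min\{D^{-1/2},\ \Gamma^{-3}D^{-5}+\Gamma^{-1}D^{-5/2}\}\big)$$
*such that $f$ is convex and $2$-Lipschitz, and the following hold.*

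*(i) If $x=\Pi_sx$ and $s+q<D$, then $\|(I-\Pi_{s+q})\nabla f_\sigma(x)\|\le De^{-q/4}$.*

*(ii) If $x=\Pi_{D/2}x$, then $f_\sigma(x)-f_\sigma(x^\circ)\ge\Delta/2$.*

*(iii) If $\Gamma^4D^5\le10^{-6}$, then (ii) also holds with $f$ in place of $f_\sigma$.*

Rotating this instance gives the lower bound, proved in Appendix F.

**Theorem 2.** *Let $\Theta$ be a ball of diameter $R$, let $0<c\le K\sqrt T$, and let $q_0=\ln(2+T+TK/c)$. Consider either of the following settings.*

*(a) The server may be randomized, $m\ge100TK^2/c^2$, and $p$ exceeds a fixed polynomial in $T$, $R/\sigma$ and $K/c$.*

*(b) The server is deterministic, the model is the many-worker limit, and $p\ge C_0Tq_0$ for a universal constant $C_0$.*

*For every server, there are convex $K$-Lipschitz losses $L_1=\dots=L_m$ and an admissible adversary such that*
$$\mathbb E[F(\hat\theta)-F^*]=\Omega\Big(\frac{\mathcal R(T)}{q_0^7}+\frac{R\,C(T)}{m\sqrt T}\Big).$$

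The budget enters the first term only logarithmically, so that term persists when $c$ is polynomially small. The adversary in (a) is adaptive, while in (b) it is a fixed sequence. Combining the two theorems gives the minimax rate.

**Corollary 1.** *In setting (a) with $m$ large enough that $\nu\le c$, and in setting (b), the minimax gap on the smoothed loss is $\tilde\Theta\big(\mathcal R(T)+\frac{R\,C(T)}{m\sqrt T}\big)$.*

## V. The Best Noise Level

We now return to the original loss $L$. More noise speeds up convergence but raises the floor in (2). The following theorem, proved in Appendix G, resolves this tradeoff.

**Theorem 3.** *Let $\Theta$ be the unit ball and $K=2$. Let $\epsilon$ be sufficiently small, let $\epsilon^{-8/7}\le p\le\epsilon^{-4}$, and set $T_*=p^{3/10}\epsilon^{-4/5}$.*

*(a) If $\sigma=\epsilon/(4\sqrt p)$ and $\nu+c\le\epsilon\sqrt{T_*}$, then RDQN achieves $\mathbb E[L(\hat\theta)-\min_\Theta L]\le\epsilon$ in $\tilde O(T_*)$ rounds.*

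*(b) In the many-worker limit with $c\ge\epsilon^{10}$, for every $\sigma>0$, a deterministic server that guarantees $L(\hat\theta)-\min_\Theta L\le\epsilon$ needs more than $T_*/\ln^2(1/\epsilon)$ rounds.*

The range of $p$ is exactly the one in which $T_*\le\min\{p,\epsilon^{-2}\}$. With a noiseless downlink and identical workers, each round supplies a single subgradient, so deterministic servers need $\Omega(\min\{p,\epsilon^{-2}\})$ rounds [4]. The table compares these bounds, omitting logarithms.

| Setting | Rounds | At $p=\epsilon^{-2}$ |
|---|---|---|
| RDGD [1] | $\epsilon^{-2}$ | $\epsilon^{-2}$ |
| Noiseless downlink, lower bound [4] | $\min\{p,\epsilon^{-2}\}$ | $\epsilon^{-2}$ |
| Accelerated randomized smoothing [2], [3] | $p^{1/4}\epsilon^{-1}$ | $\epsilon^{-3/2}$ |
| RDQN and the lower bound of Theorem 3 | $p^{3/10}\epsilon^{-4/5}$ | $\epsilon^{-7/5}$ |

When $\tau\le\sigma$ and $c\le\epsilon\sqrt{T_*}/2$, part (a) needs only $m=O(\epsilon^{-2}/T_*)$ workers. The total number of partial gradients is then $\tilde O(\epsilon^{-2})$. If the downlink is cleaner than required, the workers can add the missing noise themselves.

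## VI. Conclusion

We determined, up to logarithmic factors, how much independent downlink noise can accelerate distributed gradient descent with many workers. The smoothed loss has more structure than a Lipschitz gradient, and a server can exploit it from corrupted averages alone. Our results concern communication rounds; we have not optimized the constants or the server's computation.

Three questions remain open. First, our lower bound for randomized servers concerns the smoothed loss in large dimension, and we do not know whether Theorem 3(b) extends to such servers. Second, the lower bounds use a positive corruption budget, so they do not cover exact gradients of $F$. Third, RDQN needs an upper bound on $C(T)$, and it would be useful to adapt to an unknown budget.

## Appendix A: Proof of Lemma 1

The coordinates of $Z$ are orthonormal in $L^2$. Applying Bessel's inequality to each row gives $\|\mathbb E[\Phi Z^\top]\|^2\le\mathbb E\|\Phi\|^2$ for every square-integrable random vector $\Phi$. For Lipschitz $f$, Gaussian integration by parts gives
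$$\nabla^2f_s(x)=s^{-1}\mathbb E[\nabla f(x+sZ)Z^\top].$$
Hence $\|\nabla^2L_s\|\le K/s$ for every $s>0$, which proves the first claim.

If $f$ is also convex and $M$-smooth, then $\|\nabla f(x)-\nabla f(y)\|^2\le2MD_f(x,y)$ [20, Thm. 2.1.5]. Since $D_{f_s}(x,y)=\mathbb E D_f(x+sZ,y+sZ)$,
$$\|\nabla^2f_s(x)-\nabla^2f_s(y)\|^2\le\frac1{s^2}\mathbb E\|\nabla f(x+sZ)-\nabla f(y+sZ)\|^2\le\frac{2M}{s^2}D_{f_s}(x,y).$$
This proves the smooth case. In general, take $s=\sigma/\sqrt2$ and $f=L_s$. Then $f$ is $(K/s)$-smooth, $f_s=F$, and $2K/s^3=4\sqrt2K/\sigma^3\le B$. ∎

## Appendix B: Proofs of Lemmas 2 and 3

Fix a call and write $P(x)=F(x)+\frac\lambda2\|x-y\|^2$ and $\bar x=\bar x_k$. Suppose that $x\in\Theta$, that $n$ lies in the normal cone of $\Theta$ at $x$, and that $S=\nabla P(x)+n$. Strong convexity and the optimality of $\bar x$ give
$$\langle S,x-\bar x\rangle\ge\lambda\|x-\bar x\|^2,\qquad D_F(x,\bar x)\le P(x)-P(\bar x)\le\frac{\|S\|^2}{2\lambda}.\tag{8}$$

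Throughout Algorithm 2, $n$ is normal to $\Theta$ at $u$, $n'$ is normal at $u'$, and $\|\omega-u\|\le\rho/8$. By Line 4,
$$n-n'=G+Qd+(\lambda+\Lambda)d+\Lambda(u-\omega).$$
Since $\langle n-n',d\rangle\le0$, $Q\succeq0$ and $\|G\|=\Lambda\rho$, we obtain
$$\|d\|\le\tfrac98\rho,\qquad\|u'-\omega\|\le\tfrac54\rho.\tag{9}$$
Line 4 also gives
$$G':=g'+\lambda(u'-y)+n'=b-\Lambda(u'-\omega).\tag{10}$$
The vectors $G$ and $G'$ are within $\delta$ of $\nabla P(u)+n$ and $\nabla P(u')+n'$, respectively.

*Proof of Lemma 2.* Consider the potential
$$\Psi=\frac{\|\omega-\bar x\|^2}{\rho^2}+\ln\frac{\|G\|}{\lambda\rho}.$$
In an accepted step, $\omega$ becomes $\omega'=u'-b/\Lambda=\omega-G'/\Lambda$. Hence
$$\|\omega'-\bar x\|^2-\|\omega-\bar x\|^2=\|\omega'-u'\|^2-\|\omega-u'\|^2-\frac2\Lambda\langle G',u'-\bar x\rangle.$$
The first term on the right is at most $\rho^2/64$. By (8),
$$\langle G',u'-\bar x\rangle\ge\lambda\|u'-\bar x\|^2-\delta\|u'-\bar x\|\ge-\frac{\delta^2}{4\lambda}.$$
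As $\Lambda>\lambda$, the last term is therefore also at most $\rho^2/64$.

Put $a=\|u'-\omega\|/\rho$. By (10), $\|G'\|/\|G\|\le a+\frac18$. Using $\ln t\le t-1$, the change in $\Psi$ is at most
$$\tfrac1{32}-a^2+a-\tfrac78\le-\tfrac12.$$
Rejected steps do not change $\Psi$, and $\Psi>0$ whenever the test in Line 2 fails. Initially $\|G\|\le K+\delta$, so $\Psi\le\|y-\bar x\|^2/\rho^2+2\ln N$ by (4). The number of accepted steps is thus at most $1+2\|y-\bar x\|^2/\rho^2+4\ln N$, and $1+4\ln N\le3\ell$. ∎

*Proof of Lemma 3.* In a rejected step, $\|b\|>\|G\|/8>\lambda\rho/8\ge8\delta$. By (9) and (10), $\|G'\|\le\|b\|+\frac54\|G\|\le11\|b\|$. So (8) applies at both $u$ and $u'$ with $\|S\|\le12\|b\|$. Since $D_F(\cdot,\bar x)$ is convex, it is at most $72\|b\|^2/\lambda$ on the segment $[u,u']$.

Let $\hat H$ be the mean of $\nabla^2F$ on this segment. Lemma 1, (9) and (4) give
$$\|(\hat H-H_k)d\|\le\tfrac98\sqrt{72B\rho^2/\lambda}\,\|b\|\le\tfrac14\|b\|.$$
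Also $\|b-(\hat H-Q)d\|\le2\delta\le\frac14\|b\|$. It follows that $\langle b,(H_k-Q)d\rangle\ge\frac12\|b\|^2$. In particular $d\ne0$, and
$$\langle W,H_k-Q\rangle\ge\frac{\|b\|}{2\|d\|}\ge\frac\lambda{18}.\tag{11}$$

We finish with the perceptron argument. Let $U_i^*=H_i-H_{i^-}$, so that $\sum_{i\in\mathcal A(j)}U_i^*=H_j\succeq0$. Follow the quantity $\sum_{i\le k}\|U_i-U_i^*\|^2$ through the calls $j\le k$. Line 3 changes it by
$$\frac{2\langle Q_-,\,Q-Q_--H_j\rangle+\|Q_-\|^2}{|\mathcal A(j)|}\le0,$$
because $\langle Q_-,Q\rangle=0$ and $\langle Q_-,H_j\rangle\ge0$. By (11) and $\|W\|\le1$, each rejection changes it by at most
$$-2\cdot\frac\lambda{18\ell}\cdot\frac\lambda{18}+\ell\Big(\frac\lambda{18\ell}\Big)^2=-\frac{\lambda^2}{324\ell}.$$
The quantity starts at $\sum_{i\le k}\|U_i^*\|^2$ and is never negative. ∎

## Appendix C: Proof of Lemma 4

Let $g_k=\nabla F(x_k)+n_k$, $S_k=g_k+\lambda(x_k-y_k)$ and $a_k=|\mathcal P(k)|+\gamma$. The stopping rule of Prox gives $\|S_k\|\le\lambda\rho+\delta\le\frac{65}{64}\lambda\rho$. Since $n_k$ is normal to $\Theta$ at $x_k$,
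$$F(x_k)-F(x)+D_F(x,x_k)\le\langle g_k,x_k-x\rangle\qquad\text{for all }x\in\Theta.$$
Apply this with weight $1$ to each $x_i$ with $i\in\mathcal P(k)$, and with weight $\gamma$ to $x^*$. By the definition of $y_k$,
$$\begin{aligned}&\sum_{i\in\mathcal P(k)}\big(F(x_k)-F(x_i)+D_F(x_i,x_k)\big)+\gamma\big(F(x_k)-F^*\big)\\&\qquad\le a_k\langle g_k,x_k-y_k\rangle+\gamma\langle g_k,z_{k-1}-x^*\rangle.\end{aligned}\tag{12}$$
Expanding $\|S_k\|^2$ and using $a_k\ge1$, we have
$$a_k\langle g_k,x_k-y_k\rangle\le\frac{a_k\|S_k\|^2}{2\lambda}-\frac{\|g_k\|^2}{2\lambda}-\frac\lambda2\|x_k-y_k\|^2.$$
Projection is nonexpansive, $\hat g_k=g_k+\zeta_k$, and $\|\hat g_k\|^2\le2\|g_k\|^2+2\delta^2$. Therefore
$$\begin{aligned}\gamma\langle g_k,z_{k-1}-x^*\rangle\le{}&\gamma^2\lambda\big(\|z_{k-1}-x^*\|^2-\|z_k-x^*\|^2\big)\\&+\frac{\|g_k\|^2+\delta^2}{2\lambda}+\gamma\langle\zeta_k,x^*-z_{k-1}\rangle.\end{aligned}$$

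Now sum (12) over $k$. The terms in $\|g_k\|^2$ cancel. For each of the $\ell$ lags $2^j$, the function values telescope along the multiples of $2^j$, so
$$\sum_k\sum_{i\in\mathcal P(k)}\big(F(x_k)-F(x_i)\big)=\ell\big(F(x_N)-F(x_0)\big)\ge-\ell E.$$
Since $\sum_ka_k\le3N$, we have $\sum_k(a_k\|S_k\|^2+\delta^2)/(2\lambda)\le2N\lambda\rho^2$. By (5), the left side of (6) is thus at most
$$\ell E+2N\lambda\rho^2+\gamma^2\lambda R^2+\gamma\delta R\sqrt N\le4\ell E,$$
where we used (3) and (4). This proves (6). By convexity, the output has gap at most $4\ell E/(\gamma N)=E/2$.

It remains to count rounds. From (6) and (3),
$$\sum_k\|x_k-y_k\|^2\le16N\rho^2,\qquad\sum_kD_F(x_{k^-},x_k)\le8N\lambda\rho^2.$$
From (8), $\|x_k-\bar x_k\|\le\frac{65}{64}\rho$ and $D_F(x_k,\bar x_k)\le\lambda\rho^2$. Hence $\sum_k\|y_k-\bar x_k\|^2\le35N\rho^2$, and Lemma 2 allows at most $(70+3\ell)N$ accepted steps.

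Exactly $\ell$ indices have $k^-=0$, and for these $\|H_k-H_{k^-}\|\le A$. For the others, apply Lemma 1 to the three consecutive pairs in $\bar x_k,\,x_k,\,x_{k^-},\,\bar x_{k^-}$. With (4), this gives
$$\sum_k\|H_k-H_{k^-}\|^2\le\ell A^2+3B(8+2)N\lambda\rho^2\le1.02N\lambda^2.$$
Lemma 3 then allows at most $331\ell N$ rejected steps. There are $2N$ other queries. As $\ell\ge7$, the total is at most $350\ell N$. ∎

## Appendix D: Proof of Theorem 1

If no $N\ge64$ is available, then $T$ is bounded and the trivial bound $KR\le KR^2/\sigma$ suffices. Otherwise, for the analysis only, let the algorithm continue after round $T$ with exact gradients of $F$. Since $E_{\min}\ge64KR/N^{5/2}$, there are at most $3\ell\le T$ epochs. Put $s=\sqrt{2\ln(3T^4)}$.

Given the past, $\xi_t$ is the sum of two independent parts. The first is a centered mean of $m$ independent vectors of norm at most $K$. The second is $\mathcal N(0,\frac{\tau^2}mI)$. By the bounded differences inequality and Gaussian concentration [22], their norms exceed $(1+s)K/\sqrt m$ and $(\sqrt p+s)\tau/\sqrt m$, respectively, with probability at most $e^{-s^2/2}$ each. Thus $\|\xi_t+e_t\|\le\delta$ except with probability $2e^{-s^2/2}$.

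For a given epoch, the left side of (5) has the form $\sum_{t\le T}\langle\xi_t+e_t,a_t\rangle$, where $a_t$ is determined before round $t$ and $\sum_t\|a_t\|^2\le NR^2$. The corruptions contribute at most $cR\sqrt N$ by the Cauchy–Schwarz inequality. By Hoeffding's lemma, $\langle\xi_t,a_t\rangle$ is conditionally sub-Gaussian with variance proxy $\nu^2\|a_t\|^2$. So the noise contributes at most $s\nu R\sqrt N$ except with probability $e^{-s^2/2}$.

By a union bound, all these events hold with probability at least $1-T^{-3}$. In that case Lemma 4 applies to each epoch in turn. The run ends within $1050\ell^2N\le T$ rounds, so the continuation is never used, and the final gap is at most $E_{\min}$. Otherwise the gap is at most $KR$. Hence
$$\mathbb E[F(\hat\theta)-F^*]\le E_{\min}+KR\,T^{-3}.$$
Substituting $N=\Theta(T/\log^2T)$ proves the first claim, and (2) gives the second. ∎

For the comparison made after Theorem 1, the standard regret bound for projected gradient descent with stepsize $\eta$ gives
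$$\sum_{t=1}^T\mathbb E[F(\theta_t)-F^*]\le\frac{R^2}{2\eta}+\frac{3\eta}2\big(TK^2+T\nu^2+c^2\big)+cR\sqrt T.$$
Optimizing $\eta$ and averaging the iterates yields $O(R(K+\nu+c)/\sqrt T)$.

## Appendix E: Proof of Lemma 5

We will choose $n\ge2$ and $0<\beta\le n^{-1/4}/5$. Every partial derivative of $h$ then has magnitude at most $2/\sqrt n$, so $h$ and $f$ are convex and $2$-Lipschitz. Let $v\sim\mathcal N(0,\sigma^2I_D)$. Recall that an $a$-Lipschitz function of $v$ has variance at most $a^2\sigma^2$ and exceeds its mean by $t$ with probability at most $e^{-t^2/(2a^2\sigma^2)}$ [22].

*Part 1: An unfinished block cannot be lowered much.* Let $\chi(t)=\mathbb E\phi(t+v_1-v_2)$, which is even and convex. If $\varphi$ is the density of $\mathcal N(0,2\sigma^2)$, then for $|t|\le2\sigma$,
$$\chi''(t)=\varphi(t-2\sigma)+\varphi(t+2\sigma)\ge\varphi(2\sigma)\ge\frac1{10\sigma}.$$
Hence $\chi'(2\sigma)\ge\frac15\ge\beta$. So $\chi(t)-\beta t$ is minimized in $[0,2\sigma]$, and its minimum is at least $\chi(0)-5\sigma\beta^2$. If $z_n=0$, then $z_1=\sum_{i<n}(z_i-z_{i+1})$, and therefore
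$$h_\sigma(z)\ge h_\sigma(0)-5\sigma\beta^2\sqrt n\ge h_\sigma(0)-\sigma.\tag{13}$$

*Part 2: Proof of (i).* Let block $j$ contain coordinate $s+1$. The last coordinate of $x^{(j)}$ is zero, and so are all later blocks. For $j'>j$, the variable $h(v^{(j')})-h(x^{(j)}+v^{(j)})$ is $2\sqrt2$-Lipschitz in $v$, and its mean is at most $\sigma$ by (13). It reaches $\Gamma$ with probability at most $e^{-q}$. Unless this happens, block $j'$ does not attain the maximum in (7). The components of $\nabla f_\sigma(x)=\mathbb E\nabla f(x+v)$ in the later blocks thus have norm at most $2(r-1)e^{-q}$.

Suppose now that block $j$ extends beyond coordinate $s+q$. For $a=s+1,s+3,\dots,s+q-1$, call the pair $(a,a+1)$ *slack* if $|v_a|<\sigma$ and $|v_{a+1}|<\sigma$. These $q/2$ events are independent, and each has probability greater than $0.46$. So no pair is slack with probability at most $e^{-q/4}$.

On the open set where $(a,a+1)$ is slack, negate the coordinates of $v$ from $a+1$ to the end of the block. This leaves $f(x+v)$ unchanged: the term $\phi(v_a-v_{a+1})$ stays zero, the later terms are even, and the first coordinate of the block is untouched. Hence the partial derivatives in the negated coordinates change sign. The reflection also preserves the law of $v$ and the event that $(a,a+1)$ is the first slack pair, so these derivatives have zero mean on that event.

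The components of $\nabla f_\sigma(x)$ in block $j$ beyond $s+q$ therefore have norm at most $2e^{-q/4}$. Adding the two bounds gives at most $2re^{-q/4}\le De^{-q/4}$.

*Part 3: Proofs of (ii) and (iii).* Let $x^\circ=D^{-1/2}(1,\dots,1)$ and $\Delta=\beta/\sqrt{nD}$. Then $f(x+x^\circ)=f(x)-\Delta$ for all $x$. Put $X=(20\Gamma D^{3/2})^4$.

Suppose first that $X\le D/2$, which holds under the hypothesis of (iii). Let $n$ be the least power of two with $n\ge\max\{2,X\}$, and let $\beta=n^{-1/4}/5$ and $r=D/n\ge2$. If $x=\Pi_{D/2}x$, its last block vanishes, so
$$f(x)\ge-r\Gamma,\qquad f_\sigma(x)\ge h_\sigma(0)-r\Gamma.$$
On the other hand, $f(0)=0$ and
$$f_\sigma(0)\le h_\sigma(0)+\sum_{j\ge2}\mathbb E\big|h(v^{(j)})-h(v^{(1)})\big|\le h_\sigma(0)+r\Gamma.$$
Both gaps are thus at least $\Delta-2r\Gamma$, which is at least $\Delta/2$ because $n\ge X$. Since $n\le2\max\{1,X\}$,
$$\Delta=\tfrac15n^{-3/4}D^{-1/2}=\Omega\big(\min\{D^{-1/2},\Gamma^{-3}D^{-5}\}\big).$$
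This is the claimed order, as $\Gamma^4D^5\le1$ implies $\Gamma^{-1}D^{-5/2}\le\Gamma^{-3}D^{-5}$.

If $X>D/2$, take $r=1$, $n=D$ and $\beta=X^{-1/4}/10\le D^{-1/4}/5$. Then $\Delta=1/(200\Gamma D^{5/2})$. By (13), the gap in (ii) is at least $\Delta-5\sigma\beta^2\sqrt D\ge\Delta/2$. Here $\Gamma^4D^5=\Omega(1)$, so $\Gamma^{-3}D^{-5}=O(\Delta)$. ∎

## Appendix F: Proof of Theorem 2

By translation and scaling, let $\Theta$ be the unit ball and $K=2$. Let $q$ be the least positive even integer with $4Tqe^{-q/4}\le c/(10\sqrt T)$, so that $q=O(q_0)$. Let $D$ be the power of two in $[2Tq,4Tq)$, and take $f$ from Lemma 5. Then $\Delta=\Omega(\mathcal R(T)/q_0^7)$.

For $V\in\mathbb R^{p\times D}$ with orthonormal columns, give every worker the loss $L(\theta)=f(V^\top\theta)$. Then $F(\theta)=f_\sigma(V^\top\theta)$ and $Vx^\circ\in\Theta$. Write $\theta_{T+1}=\hat\theta$ and define
$$\bar g_t=V\,\Pi_{tq}\nabla f_\sigma\big(\Pi_{(t-1)q}V^\top\theta_t\big),\qquad\alpha_t=\big\|(I-\Pi_{(t-1)q})V^\top\theta_t\big\|.$$
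The vector $\bar g_t$ depends only on $\theta_t$ and the first $tq$ columns of $V$. Since $f_\sigma$ is $2$-Lipschitz and $(2/\sigma)$-smooth, Lemma 5 gives
$$\|\bar g_t-\nabla F(\theta_t)\|\le\frac c{10\sqrt T}+\frac{2\alpha_t}\sigma,\qquad F(\hat\theta)-F^*\ge\frac\Delta2-2\alpha_{T+1}.\tag{14}$$

*Setting (b).* After seeing $\theta_t$, choose the next $q$ columns orthogonal to the earlier ones and to $\theta_1,\dots,\theta_t$, and reply with $\bar g_t$. After seeing $\hat\theta$, choose all remaining columns in the same way. This is possible when $p\ge D+T+1$. Every $\alpha_t$ is then zero. By (14), the replies are within the budget and the gap is at least $\Delta/2$.

*Setting (a).* Draw $V$ uniformly. Consider an ideal run in which the server receives $\bar g_t+\frac1m\sum_iw_t^{(i)}$. Condition on the server's randomness, the uplink noises and the first $(t-1)q$ columns. Then $\theta_t$ is fixed, and each later column is uniform on the unit sphere of a subspace of dimension at least $p-D$. Thus $\mathbb E\alpha_t^2\le D/(p-D)$.

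The corruption that produces this run is $e_t=\bar g_t-\frac1m\sum_i\nabla L(\theta_t+v_t^{(i)})$. Assume
$$p-D\ge400D\max\Big\{\frac T{\sigma^2c^2},\frac1{\Delta^2}\Big\},$$
which is a polynomial requirement. By (14) and $m\ge400T/c^2$,
$$\mathbb E\sum_t\|e_t\|^2\le3T\Big(\frac{c^2}{100T}+\frac{4D}{\sigma^2(p-D)}+\frac4m\Big)\le0.09c^2.$$
By Markov's inequality, with probability at least $1-0.09-0.16=\frac34$, the ideal run respects the budget and has $\alpha_{T+1}\le\Delta/8$.

The actual adversary uses $e_t$ until doing so would exceed the budget, and then stops corrupting. On the event above the two runs coincide, and the gap is at least $\Delta/4$. Hence some fixed $V$ gives an expected gap of $\Omega(\Delta)$.

*The corruption term.* For a unit vector $u$, consider the losses $\pm\frac c{\sqrt T}\langle u,\theta\rangle$. The adversary can cancel their gradients in every round, so the server cannot distinguish them. Their gaps at any point sum to $2c/\sqrt T$. Taking the worse of this instance and the previous one completes the proof. ∎

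## Appendix G: Proof of Theorem 3

*Part (a).* The floor in (2) equals $\epsilon/2$. We have $\sigma^{-3}T_*^{-5}=64\epsilon$, $\sigma^{-1}T_*^{-5/2}\le4\epsilon$ and $(\nu+c)/\sqrt{T_*}\le\epsilon$. So Theorem 1 gives the claim when $T$ is $T_*$ times a sufficiently large fixed power of $\ln(1/\epsilon)$.

*Part (b).* We may take $c=\epsilon^{10}$. Suppose that $T\le T_*/\ln^2(1/\epsilon)$.

First let $\sigma\le16\epsilon/\sqrt p$, and use the construction for setting (b) in Appendix F. Here $q=O(\ln(1/\epsilon))$ and $D=O(T_*/\ln(1/\epsilon))$. Since $T_*\le\min\{p,\epsilon^{-2}\}$ and $T_*^5=p^{3/2}\epsilon^{-4}$, we have, uniformly as $\epsilon\to0$,
$$D+T+1=o(p),\qquad\Gamma^4D^5=o(1),\qquad D^{1/2}=o(1/\epsilon),\qquad\Gamma^3D^5=o(1/\epsilon).$$
Thus the construction fits in $\mathbb R^p$, and Lemma 5(iii) gives $L(\hat\theta)-\min_\Theta L\ge\Delta/2>\epsilon$.

Now let $\sigma>16\epsilon/\sqrt p$. For a unit vector $u$, consider
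$$L^\pm(\theta)=\max\big\{\|\theta\|,\ 4\epsilon\pm\tfrac12\langle u,\theta\rangle\big\}.$$
These functions take the value $8\epsilon/3$ at $\mp\frac{8\epsilon}3u$, while $L^++L^-\ge8\epsilon$ everywhere. So every point has gap at least $4\epsilon/3$ for one of them.

The two functions are $1$-Lipschitz and agree outside the ball of radius $8\epsilon$. The Gaussian measure of a ball is largest when the ball is centered, so the chi-square Chernoff bound gives, for every $\theta$,
$$\|\nabla L_\sigma^+(\theta)-\nabla L_\sigma^-(\theta)\|\le2\,\mathbb P\big(\|Z\|\le\sqrt p/2\big)\le2e^{-p/4}\le\frac c{\sqrt T}.$$
The adversary can therefore produce the same replies for both losses, and the server fails on one of them. ∎
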